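# Inferring Differential Hub Nodes Beyond Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Direct inference on a differential network aims to find the edges and hub nodes that change between two populations without learning either network. For Gaussian data this rests on a moment equation from which the individual networks cancel. We show that such an equation exists for every exponential family graphical model with smooth base densities, and we determine the minimax rate of the resulting problem. Both networks may be dense, and their node parameters may differ arbitrarily. If the difference is sparse and $q$ of the $d$ nodes are non-Gaussian, the optimal error for one edge from $n$ observations per group is of order $n^{-1/2}+\sqrt q/n$. A polynomial-time estimator attains this rate and gives asymptotically exact confidence intervals when $q\gg n$. The associated hub test is optimal up to logarithmic factors. The lower bound holds for every non-Gaussian family with sub-Gaussian tails, however weak the interactions. Thus a hub that can be detected from polylogarithmically many Gaussian observations requires about $\sqrt d$ observations in any other such family.

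**Key words and phrases:** Differential network; exponential family graphical model; maximum degree; minimax rate; score matching.

## 1. Introduction

An undirected graphical model records which pairs of $d$ variables interact directly. When the variables are measured in two populations, one often wants to know only which interactions differ. These form the differential network (Shojaie, 2020). It can be sparse even when both networks are far too dense to estimate.

Existing methods take one of three routes.

The first fits the two networks and compares them. It applies to many distributions, but each network must be sparse or nearly so (Cai et al., 2019; Yu, Gupta and Kolar, 2020).

The second fits the ratio of the two densities (Liu et al., 2014, 2017; Fazayeli and Banerjee, 2016; Kim, Liu and Kolar, 2021). It allows dense non-Gaussian networks, but its theory needs a bounded or light-tailed ratio. Moving the means of $q$ independent nodes by a constant already makes the second moment of the ratio exponential in $q$.

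The third, due to Zhao, Cai and Li (2014), solves a moment equation for the difference of two precision matrices. It needs no overlap between the populations, but it has been regarded as special to the Gaussian case (Liu et al., 2017, Section 1). Even there, the conditions used for inference tend to involve the individual networks; see Hellstern, Kim and Shojaie (2026).

Zhou, Tan and Lu, henceforth ZTL, used the third route to test for differential hubs. Let $\Delta$ be the difference of the two interaction matrices, and let $\deg_\Delta(j)$ count the nonzero off-diagonal entries in its $j$th column. The problem is

$$H_0:\ \max_j\deg_\Delta(j)\le k\qquad\text{versus}\qquad H_1:\ \max_j\deg_\Delta(j)>k. \tag{1.1}$$

For Gaussian data with precision matrices of bounded $\ell_1$ operator norm, ZTL obtain root-$n$ intervals for single edges and detect hubs of edge strength $\sqrt{\log d/n}$. They ask whether the method extends to exponential family graphical models (Yang et al., 2015) or to models fitted by score matching.

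We answer this question for models with smooth base densities, and for the non-negative Gaussian model, with no sparsity or $\ell_1$ condition on either network. Suppose that $q$ nodes are non-Gaussian, and put

$$r_n=\frac1{\sqrt n}+\frac{\sqrt q}{n}. \tag{1.2}$$

1. **The equation extends.** The matrix $\Delta$ solves an exact linear moment equation in which neither network appears (Proposition 3.1).
2. **It gives inference at rate $r_n$.** This holds with nearly $n$ changed edges, compared with about $\sqrt n$ in ZTL (Theorems 4.1 and 4.2).
3. **No method does better.** For every non-Gaussian family with sub-Gaussian tails, $\Delta=0$ cannot be distinguished from a known star whose edges have size $c\min(1,r_n)$ (Theorem 4.4).

When $q=d$, hub inference at a fixed signal strength therefore becomes possible at $n\approx\sqrt d$. Sparsity of $\Delta$ cannot lower this threshold. The reason is that only the Gaussian family has a variance that does not depend on its mean. In any other family, a shift in means alters how strongly each node transmits dependence. Many such effects, each too small to see, can add up to a spurious hub.

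The rate $\sqrt d/n$ is familiar from signal detection and variance estimation in dense regression with a known design covariance (Ingster, Tsybakov and Verzelen, 2010; Dicker, 2014). Our lower bound uses the random-sign mixtures of that literature. With an unknown design covariance, variance estimation is inconsistent once $d\ge n^{1+\epsilon}$ (Verzelen and Gassiat, 2018). Here both covariances are unknown, and the new equation nevertheless gives the faster rate. Lower bounds for changes in Ising models were obtained by Gangrade, Nazer and Saligrama (2020). Theirs come from strong couplings, small changes, or the search for the changed edges.

Section 2 reviews the model, Section 3 describes the procedure, and Section 4 states the results. Proofs are in the Supplementary Material, which follows the discussion.

**Notation:** We write $e_j$ for the coordinate vectors. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. For a random variable, $\|W\|_{L^p}=(\mathbb E|W|^p)^{1/p}$. We set $\ell=\log(dn)$ and take $d,n\ge2$. Constants $c,C>0$ may change from line to line and never depend on $n,d,q,s$.

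## 2. A Brief Review on Exponential Family Graphical Models

Let $\nu_1,\dots,\nu_d$ be known probability measures on $\mathbb R$. We identify each variable with its sufficient statistic and consider

$$P_{h,\Theta}(dx)\ \propto\ \exp\Big(h^Tx-\tfrac12x^T\Theta x\Big)\prod_{j=1}^d\nu_j(dx_j), \tag{2.1}$$

with $\Theta$ symmetric. This is the pairwise model of Yang et al. (2015), with a diagonal allowed in $\Theta$. We observe $n$ independent copies of each of $X\sim P_{h_X,\Theta_X}$ and $Y\sim P_{h_Y,\Theta_Y}$. The target is $\Delta=\Theta_Y-\Theta_X$. The node parameters $h_X,h_Y$ are unrestricted nuisance parameters, as the means are in the Gaussian problem.

Let $Q$ be the set of nodes at which $\nu_j$ is not Gaussian, and let $q=|Q|$. Write $\Sigma_X,\Sigma_Y$ for the covariance matrices. If $q=0$, then $\Delta$ is the difference of the precision matrices, and the equation of Zhao, Cai and Li (2014) reads

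$$\Sigma_X\Delta\Sigma_Y=\Sigma_X-\Sigma_Y. \tag{2.2}$$

For $q>0$, equation (2.2) can fail even when $\Delta=0$.

Call $\nu_j$ *smooth* if it has a density, also written $\nu_j$, that is locally absolutely continuous on $\mathbb R$. Its score is $\varphi_j=-\nu_j'/\nu_j$, which is affine at a Gaussian node. We write $\varphi(x)=(\varphi_1(x_1),\dots,\varphi_d(x_d))^T$.

## 3. Statistical Inference

### 3.1 An Estimating Equation for the Difference

For $Z\in\{X,Y\}$, let $\Gamma_Z=\operatorname{Cov}\{\varphi(Z),Z\}$.

**Proposition 3.1.** *Suppose that every $\nu_j$ is smooth and that $Z$ and $\varphi(Z)$ are square integrable for $Z\in\{X,Y\}$. Then $\Gamma_Z+\Theta_Z\Sigma_Z=I$, and*

$$\Sigma_X\Delta\Sigma_Y=\Sigma_X-\Sigma_Y+\Gamma_X^T\Sigma_Y-\Sigma_X\Gamma_Y. \tag{3.1}$$

The one-sample relation is the usual score matching equation (Hyvärinen, 2005; Lin, Drton and Shojaie, 2016). To obtain (3.1), we multiply each sample's equation by the covariance of the other sample. The symmetry of $\Theta_X$ then cancels the dense common part. Each product in (3.1) has one factor from each sample, so its plug-in estimator is unbiased in any dimension.

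### 3.2 Inference on a Single Edge

Assume that four divides $n$. To remove the means, pair the observations within each group and replace a pair $(X,X')$ by

$$x=(X-X')/\sqrt2,\qquad u=\{\varphi(X)-\varphi(X')\}/\sqrt2 .$$

Define $(y,v)$ from the second group in the same way. A *block of size $m$* consists of $m$ such pairs from each group. On a block, let $\widehat\Sigma_X$ and $\widehat\Gamma_X$ be the averages of $xx^T$ and $ux^T$, and likewise for $Y$. Given a current estimate $D$ and bias correction matrices $V_X,V_Y$, define

$$\Phi(D)=D+V_X\big\{\widehat\Sigma_X-\widehat\Sigma_Y+\widehat\Gamma_X^T\widehat\Sigma_Y-\widehat\Sigma_X\widehat\Gamma_Y-\widehat\Sigma_XD\widehat\Sigma_Y\big\}V_Y^T. \tag{3.2}$$

Following ZTL, we compute the correction matrices from separate data. Split the pairs into halves $\mathcal D_1$ and $\mathcal D_2$. Put $T=\lceil\log_2n\rceil$ and $K=\lceil16\ell\rceil$. Divide $\mathcal D_1$ into $T+2$ batches, each made of $K$ blocks of size $m_1=\lfloor n/\{4K(T+2)\}\rfloor$. The half $\mathcal D_2$ is a single block of size $m_2=n/4$.

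In the spirit of Javanmard and Montanari (2014), the $j$th row $a_j$ of $V_X$ should have bounded length and make $\|\Sigma_Xa_j-e_j\|_\infty$ small. We need this for the population covariance, although $\Sigma_X^{-1}e_j$ cannot be estimated. Algorithm 1 achieves it by the exponentiated gradient method of Kivinen and Warmuth (1997). As in Catoni (2012), a quadratic replaces the exponential to accommodate heavy tails. The constant $M$ is that of Assumption 1 below.

---

**Algorithm 1** Bias correction vector $a_j$.

**Step 1:** On each block $x_1,\dots,x_{m_1}$ of the first batch, set $\gamma=1/(20M^3\sqrt{m_1})$ and $w^\pm_{1,l}=\gamma/(2d)$ for $l\le d$. For $t=1,\dots,m_1$, compute

$$\beta_t=w_t^+-w_t^-,\qquad g_t=e_j-x_tx_t^T\beta_t,\qquad w^\pm_{t+1,l}=w^\pm_{t,l}\,(1\pm\gamma g_{t,l}+\gamma^2g_{t,l}^2).$$

The candidate from this block is $\bar\beta=m_1^{-1}\sum_t\beta_t$.

**Step 2:** For each candidate with $\|\bar\beta\|_2\le5M$, compute the coordinatewise median of $\widehat\Sigma_X\bar\beta-e_j$ over the blocks of the second batch.

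**Output:** The candidate whose median has the smallest $\ell_\infty$ norm, or zero if none qualifies.

---

The rows $b_l$ of $V_Y$ are obtained from the $y$'s in the same way.

Next, fix $\lambda>0$, and set $D_0=0$ and $\tau_t=2^{T-t}\lambda$. For $t=0,\dots,T-1$, take the entrywise median of $\Phi(D_t)$ over the blocks of a new batch. Set its entries of absolute value at most $\tau_t/4$ to zero, and call the result $D_{t+1}$. The sparse and debiased estimators are

$$\widehat\Delta=D_T,\qquad \widehat\Delta^{d}=\Phi(\widehat\Delta)\ \text{ computed on }\mathcal D_2. \tag{3.3}$$

When $q\gg n$, we estimate the variance of $\widehat\Delta^d_{jl}$ on $\mathcal D_2$ by

$$\widehat\sigma_{jl}^2=\frac1{m_2^4}\sum_{i,i'=1}^{m_2}\big\{(a_j^Tx_i)(b_l^Ty_{i'})(u_i^Ty_{i'}-x_i^Tv_{i'})\big\}^2 .$$

The confidence interval is $\widehat\Delta^d_{jl}\pm z_{1-\alpha/2}\widehat\sigma_{jl}$, where $z_{1-\alpha/2}$ is the standard normal quantile.

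### 3.3 Inference on Maximum Degree

With high probability, $\widehat\Delta$ has no false edges. We can therefore test a monotone graph property by checking it on the selected graph, as in Lu, Neykov and Liu (2017) and ZTL.

---

**Algorithm 2** Test of (1.1).

**Step 1:** Compute $\widehat\Delta$ in (3.3).

**Step 2:** Form the graph $\widehat G$ that joins $j<l$ when $\widehat\Delta_{jl}\ne0$.

**Output:** Reject $H_0$ if $\widehat G$ has a node of degree greater than $k$.

---

All computations take time polynomial in $n$ and $d$.

## 4. Theoretical Results

### 4.1 Accuracy and Asymptotic Normality of the Estimators (3.3)

For $1\le s\le d^2$, let $\mathcal U(s)$ be the set of symmetric matrices with at most $s$ nonzero entries in total and at most $\sqrt s$ in each column. To cover densities with a jump, we let $\varphi_1,\dots,\varphi_d$ be any known functions that are affine outside $Q$ and satisfy the following.

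**Assumption 1.** There are $M,L\ge1$ such that, for $Z\in\{X,Y\}$ and all unit vectors $w$:

(a) $\operatorname{Var}(w^TZ)\ge1/M$ and $\|w^T(Z-\mathbb EZ)\|_{L^8}\le M$;

(b) $\|w^T\{\varphi(Z)-\mathbb E\varphi(Z)\}\|_{L^8}\le L$;

(c) $\|\Gamma_Z+\Theta_Z\Sigma_Z-I\|_2\le1/n$.

For smooth families we always take $\varphi$ to be the score, and (c) then follows from Proposition 3.1. What remains is a moment condition, which involves no sparsity, log-concavity or overlap.

For example, take $\varphi_j(t)=t+\tanh t$, any $h$, and any $\Theta$ with $\|\Theta\|_2\le1/2$. The moment bounds follow from strong log-concavity, and the variance bound from the Cramér–Rao inequality. Such a $\Theta$ may have all its entries of order $d^{-1/2}$.

**Theorem 4.1.** *There are $c_0,C_0,C>0$, depending only on $M$, with the following property. Let Assumption 1 hold, let $\Delta\in\mathcal U(s)$, and take $\lambda=C_0L\ell^2r_n$.*

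*(i) If $s\ell^4\le c_0n$, then with probability at least $1-1/n$,*

$$\operatorname{supp}(\widehat\Delta)\subseteq\operatorname{supp}(\Delta)\qquad\text{and}\qquad\|\widehat\Delta-\Delta\|_{\max}\le\lambda .$$

*(ii) If $s\ell^8\le c_0n$, then for all $j,l$ and $t>0$,*

$$\mathbb P\big(|\widehat\Delta^d_{jl}-\Delta_{jl}|>tCLr_n\big)\le t^{-2}+1/n .$$

When $q\gg n$, the leading error is a degenerate two-sample U-statistic. It has a normal limit, as in the mean test of Chen and Qin (2010).

**Theorem 4.2.** *Let every $\nu_j$ be smooth, let Assumption 1 hold with fixed $M,L$, and let $\Delta\in\mathcal U(s)$. Take $\lambda$ as above. Suppose that $q/n\to\infty$ and $s\ell^8=o(n)$. Suppose also that the covariance matrix of $(Z_Q,\varphi(Z)_Q)$ has smallest eigenvalue at least $1/M$ for $Z\in\{X,Y\}$. Then, for all $j,l$,*

$$(\widehat\Delta^d_{jl}-\Delta_{jl})/\widehat\sigma_{jl}\rightsquigarrow N(0,1),$$

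*and $\widehat\sigma_{jl}\asymp\sqrt q/n$ with probability tending to one.*

The eigenvalue condition keeps the nodes of $Q$ away from the Gaussian case.

### 4.2 Validity of the Test in Algorithm 2

The next statement is immediate from Theorem 4.1(i).

**Corollary 4.3.** *Under the conditions of Theorem 4.1(i), Algorithm 2 has type I error at most $1/n$, simultaneously over all $k$. If some node has more than $k$ edges with $|\Delta_{jl}|>\lambda$, its type II error is at most $1/n$.*

### 4.3 A Lower Bound for Every Non-Gaussian Family

In this subsection, $\nu$ is a probability measure that is neither Gaussian nor a point mass, with $\int e^{ct^2}\nu(dt)<\infty$ for some $c>0$. The tail condition allows small interactions of both signs in (2.1). The measure may be discrete. Nodes in $Q$ have base measure $\nu$, and the others have base measure $N(0,1)$.

**Theorem 4.4.** *Fix $k\ge0$ and $\delta\in(0,1)$. There are $c,M>0$, depending only on $\nu,k,\delta$, with the following property. For all $n,d,q$ and any star with $k+1$ edges, there are finite families $\mathcal F_0,\mathcal F_1$ of pairs of models (2.1) such that:*

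*(i) Every model has zero diagonal, $\|\Theta\|_2\le\delta$, $\|h\|_\infty\le\delta$ and $\|\Theta\,\mathbb EZ\|_\infty\le M$, and satisfies Assumption 1(a). If $\nu$ is smooth with score in $L^9(\nu)$, it satisfies all of Assumption 1 with $L=M$.*

*(ii) On $\mathcal F_0$, $\Delta=0$. On $\mathcal F_1$, $\Delta$ is the given star with a common edge weight $\theta_n$, where $|\theta_n|\ge c\min(1,r_n)$.*

*(iii) The laws of the data under the uniform mixtures over $\mathcal F_0$ and $\mathcal F_1$ are within $\delta$ in total variation.*

*Hence the worst-case type I and type II errors of any test sum to at least $1-\delta$.*

Combining the two bounds gives the main result.

**Corollary 4.5.** *Let $\nu$ also be smooth with score in $L^9(\nu)$. Fix $k$, let $s\ge(k+2)^2$, and let $M=L$ be a sufficiently large constant. Consider all pairs of models that satisfy Assumption 1 and have $\Delta\in\mathcal U(s)$.*

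*(i) Let $s\ell^8\le c_0n$ and $j\ne l$. The smallest error with which $\Delta_{jl}$ can be estimated, with probability $3/4$ uniformly over the class, is of order*

$$\min\Big(1,\ \frac1{\sqrt n}+\frac{\sqrt q}n\Big).$$

*(ii) Let $n^*$ be the least sample size at which $H_0$ can be tested, with both errors at most $1/4$, against the existence of a node with $k+1$ edges of size at least $\theta$. For $0<\theta\le c$,*

$$c\Big(\frac1{\theta^2}+\frac{\sqrt q}\theta\Big)\ \le\ n^*\ \le\ C\Big(s+\frac1{\theta^2}+\frac{\sqrt q}\theta\Big)\log^4\frac d\theta .$$

For fixed $s$ and $\theta$, the required sample size is polylogarithmic in $d$ when $q=0$. When $q=d$, it is $\sqrt d$ up to logarithmic factors. Within the sparsity range of part (i), root-$n$ estimation of an edge is possible exactly when $q=O(n)$.

### 4.4 Non-negative Gaussian Graphical Models

The standard example in score matching is the Gaussian density restricted to an orthant (Lin, Drton and Shojaie, 2016; Yu, Gupta and Kolar, 2020). Its base density jumps at zero, so its score contains a point mass. Replacing that mass by a high-order boundary kernel costs only logarithmic factors.

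**Proposition 4.6.** *Let $\nu_j$ be standard half-normal for $j\in Q$ and $N(0,1)$ otherwise. Suppose that both models satisfy Assumption 1(a), that the eigenvalues of $I+\Theta$ lie in $[1/M,M]$, and that $|h_j-\sum_{l\ne j}\Theta_{jl}\mathbb EZ_l|\le M$ for $j\in Q$. Then Assumption 1 holds for an explicit $\varphi$, with $L=C\ell^4$.*

The models in Theorem 4.4 meet these conditions for large $M$. The minimax rate for this family is therefore also $\min(1,r_n)$, up to logarithmic factors.

## 5. Discussion

Direct inference on differential hubs extends beyond Gaussian data, with dense networks and without overlap between the populations. Its logarithmic dependence on the dimension does not extend. The procedure reads each block once, so it also applies to a data stream of known length, the other setting raised by ZTL.

The results have several limits. The lower bound covers discrete families such as the Ising model, but the upper bound does not. The lower bound moves the parameters of about $q$ nodes, and faster rates may be possible when few node parameters change. The base measures must be known, the tuning uses $M$ and $L$, and the logarithmic factors in the hub test are not optimized. No numerical study is reported.

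## Supplementary Material

### S.1 Proof of Proposition 3.1

Let $p$ be the density of $Z$, and put $\xi(z)=\varphi(z)+\Theta z-h$. Then $p$ is weakly differentiable with $\nabla p=-\xi p$. By square integrability, $p$ and $z_lp$ belong to $W^{1,1}(\mathbb R^d)$, so their partial derivatives integrate to zero. This gives $\mathbb E\xi=0$ and $\mathbb E\xi Z^T=I$, that is, $\Gamma_Z+\Theta_Z\Sigma_Z=I$. Since $\Theta_X$ is symmetric,

$$\Sigma_X\Theta_Y\Sigma_Y=\Sigma_X(I-\Gamma_Y),\qquad \Sigma_X\Theta_X\Sigma_Y=(I-\Gamma_X)^T\Sigma_Y .$$

Subtracting proves (3.1). ∎

Under Assumption 1 we have $\|\Sigma_Z\|_2\le M^2$ and $\|\Gamma_Z\|_2\le ML$. The same subtraction shows that (3.1) then holds up to an error of operator norm $2M^2/n$. Solving (c) for $\Theta_Z$ also gives

$$\|\Theta_Z\|_2\le3M^2L,\qquad\|\Delta\|_2\le6M^2L. \tag{S.1}$$

### S.2 Two Lemmas

In S.2 and S.3, constants depend only on $M$.

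**Lemma S.1.** *On a block of size $m=m_1$, the candidate in Algorithm 1 satisfies, with probability at least $1/2$,*

$$\|\bar\beta\|_2\le5M\qquad\text{and}\qquad\|\Sigma_X\bar\beta-e_j\|_\infty\le C\ell/\sqrt m .$$

*Proof.* All weights are positive. Let $\mathbb E_t$ denote expectation given $x_1,\dots,x_{t-1}$. Since $\|w^Tx\|_{L^4}\le\sqrt2M\|w\|_2$,

$$\mathbb E_tg_t=e_j-\Sigma_X\beta_t,\qquad \mathbb E_tg_{t,l}^2\le v_t:=8M^4(1+\|\beta_t\|_2^2).$$

The total weight $W_t=\sum_l(w_{t,l}^++w_{t,l}^-)$ therefore satisfies

$$\mathbb E_tW_{t+1}\le W_t+\gamma\big(\|\beta_t\|_2-\|\beta_t\|_2^2/M\big)+\gamma^2v_tW_t .$$

Put $\overline W=1/(32M^5\gamma)$. When $W_t\le\overline W$, the inequality $\|\beta\|_2\le M+\|\beta\|_2^2/(4M)$ gives

$$\mathbb E_tW_{t+1}\le W_t+2M\gamma-\gamma\|\beta_t\|_2^2/(2M).$$

Let $\sigma$ be the first $t\le m$ with $W_t>\overline W$, or $m+1$ if there is none. Since $W_1=\gamma$,

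$$\mathbb E\Big\{W_\sigma+\frac\gamma{2M}\sum_{t<\sigma}\|\beta_t\|_2^2\Big\}\le3M\gamma m .$$

With probability at least $3/4$, the quantity in braces is at most $12M\gamma m$. This is less than $\overline W$, because $\gamma^2m=1/(400M^6)$. On that event $\sigma=m+1$, and

$$\sum_{t\le m}\|\beta_t\|_2^2\le24M^2m,\qquad \frac{w^\pm_{m+1,l}}{w^\pm_{1,l}}\le24Mdm,\qquad\gamma^2\sum_{t\le m}v_t\le1. \tag{S.2}$$

The first bound gives $\|\bar\beta\|_2\le5M$.

Next, $(1+z+z^2)^{-1}\le1-z+z^2$ for all real $z$. Hence

$$\mathbb E_t\big(w^\pm_{t,l}/w^\pm_{t+1,l}\big)\le\exp\{\mp\gamma(e_j-\Sigma_X\beta_t)_l+\gamma^2v_t\}.$$

By iterated conditioning, each of the $2d$ variables

$$\frac{w^\pm_{1,l}}{w^\pm_{m+1,l}}\exp\Big\{\pm\gamma m(e_j-\Sigma_X\bar\beta)_l-\gamma^2\sum_{t\le m}v_t\Big\}$$

has mean at most one. With probability at least $3/4$, all of them are at most $8d$. Together with (S.2), this yields

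$$\gamma m\|e_j-\Sigma_X\bar\beta\|_\infty\le\log(192Md^2m)+1 .$$

Dividing by $\gamma m$ completes the proof. ∎

For the second lemma, fix rows $a=a_j$ and $b=b_l$, and define vectors in $\mathbb R^{2q}$ by

$$A=(a^Tx)\,(u_Q,-x_Q),\qquad B=(b^Ty)\,(y_Q,v_Q).$$

Let $\bar A,\bar B$ be their averages over a block, and put $\tilde A=\bar A-\mathbb EA$ and $\tilde B=\bar B-\mathbb EB$.

**Lemma S.2.** *Let $a,b,D$ be fixed. Suppose that $\|a\|_2,\|b\|_2\le5M$, and that $\|\Sigma_Xa-e_j\|_\infty$ and $\|\Sigma_Yb-e_l\|_\infty$ are at most $\epsilon\le s^{-1/2}$. Suppose that $\operatorname{supp}(D)\subseteq\operatorname{supp}(\Delta)$ and $\|D-\Delta\|_{\max}\le\tau$. On a block of size $m$ with $s\le m\le n$,*

$$\Phi(D)_{jl}-\Delta_{jl}=\tilde A^T\tilde B+R,$$

*where*

$$\|\tilde A^T\tilde B\|_{L^2}\le \frac{CL\sqrt q}m,\qquad\|R\|_{L^2}\le C\Big\{\frac L{\sqrt m}+\tau\sqrt s\Big(\epsilon+\frac1{\sqrt m}\Big)\Big\}.$$

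*Proof.* Put $E=\Delta-D$. By independence of the two samples and S.1,

$$\mathbb E\Phi(D)_{jl}-\Delta_{jl}=(\Sigma_Xa)^TE(\Sigma_Yb)-E_{jl}+O(1/n).$$

Each row and column of $E$ has $\ell_1$ norm at most $\tau\sqrt s$, and the absolute values of its entries sum to at most $\tau s$. The bias is thus at most

$$2\epsilon\tau\sqrt s+\epsilon^2\tau s+C/n\le3\epsilon\tau\sqrt s+C/n .$$

Coordinates outside $Q$ cancel in $u^Ty-x^Tv$, because $\varphi$ is affine there. Therefore

$$\Phi(D)_{jl}=D_{jl}+a^T(\widehat\Sigma_X-\widehat\Sigma_Y)b+\bar A^T\bar B-(\widehat\Sigma_Xa)^TD(\widehat\Sigma_Yb).$$

The second term has variance at most $C/m$.

For the last two terms, consider independent vectors $F,G$ with $\|\mathbb EFF^T\|_2\le f^2$ and $\|\mathbb EGG^T\|_2\le g^2$. For any matrix $H$,

$$\bar F^TH\bar G-(\mathbb EF)^TH\,\mathbb EG=\tilde F^TH\,\mathbb EG+(\mathbb EF)^TH\tilde G+\tilde F^TH\tilde G .$$

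The first two summands have $L^2$ norm at most $fg\|H\|_2/\sqrt m$ each. The third has $L^2$ norm at most $fg\|H\|_F/m$.

Apply this separately to the two halves of $\bar A^T\bar B$, with $H=I_q$. By Cauchy–Schwarz, $fg\le CL$. The two third summands add up to $\tilde A^T\tilde B$, and the other summands contribute $CL/\sqrt m$ to $R$.

Finally, apply it to the last term, with $H=D$ and $fg\le C$. By (S.1), $\|D\|_2\le CL+\tau\sqrt s$ and $\|D\|_F\le(CL+\tau)\sqrt s$. Since $s\le m$, the bound on $R$ follows. ∎

### S.3 Proof of Theorem 4.1

For small $c_0$, we have $m_1\ge cn/\ell^2\ge s$ and $2+2K+T\le n$. We use the standard median-of-means bound. If $K$ independent estimates each have root mean square error at most $\rho$, then their median errs by more than $2\rho$ with probability at most $e^{-K/8}\le(dn)^{-2}$. This follows from the inequalities of Markov and Hoeffding.

*Correction matrices.* By Lemma S.1, all $K$ candidates for a given row fail with probability at most $2^{-K}$. Step 2 of Algorithm 1 computes at most $2Kd^2$ medians in all. Given the first batch, each is based on estimates with root mean square error at most $C/\sqrt{m_1}$. Outside an event of probability $(2+2K)/n^2$, every selected row thus meets the conditions of Lemma S.2 with

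$$\epsilon=C\ell^2/\sqrt n .$$

For small $c_0$, this is at most $s^{-1/2}$.

*Iteration.* We show by induction that $\operatorname{supp}(D_t)\subseteq\operatorname{supp}(\Delta)$ and $\|D_t-\Delta\|_{\max}\le\tau_t$. For $t=0$ and $C_0\ge6M^2$, this follows from (S.1), since $\tau_0\ge n\lambda\ge C_0L$.

Suppose it holds at $t$, and condition on the earlier batches. By Lemma S.2, each entry of $\Phi(D_t)$ has root mean square error at most

$$C\big\{L\ell^2r_n+\tau_t\ell^2\sqrt{s/n}\big\}\le\tau_t/8,$$

provided $C_0$ is large and $c_0$ is small. Here we used $\tau_t\ge\lambda$. Outside an event of probability $1/n^2$, all $d^2$ medians are within $\tau_t/4$ of their targets. Thresholding at $\tau_t/4$ then removes every entry outside $\operatorname{supp}(\Delta)$ and leaves an error of at most $\tau_t/2=\tau_{t+1}$.

The total failure probability is at most $(2+2K+T)/n^2\le1/n$. Since $\tau_T=\lambda$, part (i) follows.

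*Final step.* On this event, condition on $\mathcal D_1$ and apply Lemma S.2 with $m=m_2$ and $\tau=\lambda$. We obtain

$$\widehat\Delta^d_{jl}-\Delta_{jl}=\tilde A^T\tilde B+R,\qquad\|R\|_{L^2}\le CL\big\{n^{-1/2}+r_n\ell^4\sqrt{s/n}\big\}. \tag{S.3}$$

If $s\ell^8\le c_0n$, the conditional root mean square error is at most $CLr_n$. Markov's inequality proves (ii). ∎

### S.4 Proof of Theorem 4.2

Condition on $\mathcal D_1$ and work on the event of S.3. All bounds below are uniform on that event, and constants may depend on $L$. Write $m=m_2$. By (S.3), $R=o_p(\sqrt q/n)$.

Let $H_A=\mathbb EAA^T$ and $C_A=\operatorname{Cov}(A)$, and likewise for $B$. Assumption 1 gives $\|w^TA\|_{L^4},\|w^TB\|_{L^4}\le C$ for all unit $w$.

*Size of the variance.* For a bounded Lipschitz function $F$ and a unit vector $w$, integration by parts as in S.1 gives

$$\mathbb EF'(w^TX)=\mathbb E\{F(w^TX)\,w^T\xi\}.$$

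Take $F(z)$ to be $z-z_0$ clipped to $[-t,t]$. By (S.1), $\mathbb E|w^T\xi|\le C$, so $\mathbb P(|w^TX-z_0|<t)\le Ct$ for every $z_0$.

Eventually $(\Sigma_Xa)_j\ge1/2$, so $\|a\|_2\ge c$. Conditioning on $X'$ shows that $\mathbb P(|a^Tx|<t)\le Ct$. For a unit $w\in\mathbb R^{2q}$, the variable $W=w^T(u_Q,-x_Q)$ has $\mathbb EW^2\ge1/M$ and $\mathbb EW^4\le C$. Hence

$$w^TH_Aw\ge t^2\,\mathbb E\big[W^2\mathbf 1\{|a^Tx|\ge t\}\big]\ge t^2(1/M-C\sqrt t).$$

A small fixed $t$ gives $H_A\succeq cI$, and similarly $H_B\succeq cI$. The differences $H_A-C_A$ and $H_B-C_B$ have rank at most one and bounded norm. Consequently,

$$\kappa:=\operatorname{tr}(C_AC_B)=\operatorname{tr}(H_AH_B)+O(1)\asymp q .$$

*Normal limit.* The variable $\tilde B^TC_A\tilde B$ has mean $\kappa/m$. Separating the diagonal and off-diagonal terms of its double sum bounds its variance by

$$\frac{C\,\mathbb E\|B-\mathbb EB\|_2^4}{m^3}+\frac{2\operatorname{tr}\{(C_AC_B)^2\}}{m^2}\le C\Big(\frac{q^2}{m^3}+\frac q{m^2}\Big)=o\Big(\frac{q^2}{m^2}\Big).$$

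Thus $m\tilde B^TC_A\tilde B/\kappa\to1$ in probability. Also, $\|\tilde B\|_2^2=O_p(q/m)$.

Given the $B_i$, the variable $\tilde A^T\tilde B$ is an average of $m$ independent centred terms. Each has variance $\tilde B^TC_A\tilde B$ and third absolute moment at most $C\|\tilde B\|_2^3$. The Berry–Esseen error is therefore $O_p(m^{-1/2})$, and $m\tilde A^T\tilde B/\sqrt\kappa\rightsquigarrow N(0,1)$.

*Variance estimator.* Let $\widehat H_A,\widehat H_B$ be the empirical second moment matrices, so that $m^2\widehat\sigma_{jl}^2=\operatorname{tr}(\widehat H_A\widehat H_B)$. For a fixed $G\succeq0$, diagonalization and the fourth moment bound give

$$\mathbb E|\operatorname{tr}\{(\widehat H_A-H_A)G\}|\le C\operatorname{tr}(G)/\sqrt m .$$

Apply this conditionally with $G=\widehat H_B$, and then apply its analogue for $B$ with $G=H_A$. We get $m^2\widehat\sigma_{jl}^2=\operatorname{tr}(H_AH_B)+O_p(q/\sqrt m)=\kappa\{1+o_p(1)\}$. Slutsky's theorem completes the proof. ∎

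### S.5 Proofs of Theorem 4.4 and Corollary 4.5

Constants here depend only on $\nu,k,\delta$. Let $x=(x_0,\dots,x_{k+1})$ be the variables on the star, with centre $x_0$. Let $\pi$ be the product of their base measures, and put $\bar x=x_1+\dots+x_{k+1}$. Nodes not mentioned below are independent and follow their base measures.

If $q\le n+2k+6$, then $r_n\le C/\sqrt n$. Let both null models be the product measure. For the alternative, multiply the density of $Y$ by $\exp(-\theta_nx_0\bar x)$ and renormalize, with $\theta_n=c/\sqrt n$. Since $x_0\bar x$ is sub-exponential, the Kullback–Leibler divergence is at most $Cn\theta_n^2$. This proves (ii) and (iii) for small $c$. Property (i) follows as in Step 4, with the pairs omitted.

From now on let $q>n+2k+6$, so that $r_n\le2\sqrt q/n$.

*Step 1: Construction.* Let $\psi(t)=\log\int e^{tz}\nu(dz)$ and $\nu^t(dz)=e^{tz-\psi(t)}\nu(dz)$. The function $\psi$ is real analytic and is not a polynomial of degree at most two. We can therefore fix $t_X,t_Y\in[-\delta,\delta]$ such that the variances $v_Z=\psi''(t_Z)$ differ.

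Choose $N=\lfloor(q-k-2)/2\rfloor\ge q/4$ disjoint pairs of nodes $(z_i,z_i')$ in $Q$, outside the star. Put

$$S_0=x_0+\bar x,\qquad S_1=x_0-\bar x,\qquad\rho^2=c_1\min(1,\sqrt N/n),$$

with $c_1$ small. For hypothesis $b\in\{0,1\}$ and signs $\omega\in\{\pm1\}^N$, give group $Z$ the density proportional to

$$\exp\Big\{\frac{\rho S_b}{\sqrt N}\sum_{i=1}^N\omega_i(z_i-z_i')+4b\rho^2v_Z\,x_0\bar x\Big\} \tag{S.4}$$

with respect to $\pi\otimes(\nu^{t_Z})^{\otimes2N}$. Both groups use the same $\omega$, and $\mathcal F_b$ is the family indexed by $\omega$.

For $b=0$ we have $\Delta=0$. For $b=1$, $\Delta$ is the star with weight $\theta_n=4\rho^2(v_X-v_Y)$. This proves (ii).

*Step 2: The variables on the star.* Define

$$\Psi_Z(e)=\psi(t_Z+e)+\psi(t_Z-e)-2\psi(t_Z).$$

This function is even. Taylor's theorem for $|e|\le1$ and the sub-Gaussian bound for $|e|>1$ give, for all real $e$,

$$0\le\Psi_Z(e)\le Ce^2,\qquad|\Psi_Z(e)-v_Ze^2|\le Ce^4. \tag{S.5}$$

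Integrating out the pairs in (S.4), the law of $x$ is proportional to $e^{U_b(x)}\pi(dx)$, where

$$U_b=N\Psi_Z(\rho S_b/\sqrt N)+4b\rho^2v_Zx_0\bar x .$$

This law does not depend on $\omega$. Since $S_0^2=S_1^2+4x_0\bar x$, (S.5) implies

$$|U_b|\le C\rho^2\|x\|_2^2,\qquad|U_0-U_1|\le C\rho^4\|x\|_2^4/N. \tag{S.6}$$

For small $c_1$, the normalizing constants lie in $[c,C]$ and $\mathbb E\|x\|_2^4\le C$. Moreover, $|e^{U_0}-e^{U_1}|\le|U_0-U_1|e^{C\rho^2\|x\|_2^2}$. The two laws of $x$ are therefore within $C\rho^4/N$ in total variation.

*Step 3: The pairs.* Let $\mathbb P_b$ be the mixture law of all $2n$ observations. Let $\mathbb P_b^\circ$ have the same law for the star variables, but with the paired nodes drawn independently from $\nu^{t_Z}$. By Step 2,

$$\operatorname{TV}(\mathbb P_0^\circ,\mathbb P_1^\circ)\le Cn\rho^4/N .$$

Condition on the star variables of all observations. The signs remain independent and uniform, so the data of different pairs are independent. For observation $r$, let $e_r$ be the value of $\rho S_b/\sqrt N$, and let $\Psi_r,v_r$ refer to its group. The likelihood ratio of one pair under $\mathbb P_b$ against $\mathbb P_b^\circ$ is

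$$\Lambda=\frac12\sum_{\omega=\pm1}\exp\sum_{r=1}^{2n}\big\{\omega e_r(z^{(r)}-z'^{(r)})-\Psi_r(e_r)\big\}.$$

Its conditional second moment is

$$\mathbb E^\circ\Lambda^2=\tfrac12e^{\sum_r\{\Psi_r(2e_r)-2\Psi_r(e_r)\}}+\tfrac12e^{-2\sum_r\Psi_r(e_r)} .$$

By (S.5) and $\cosh t\le e^{t^2/2}$,

$$\mathbb E^\circ\Lambda^2\le\cosh\Big(2\sum_rv_re_r^2\Big)\,e^{C\sum_re_r^4}\le\exp\Big\{C\Big(\sum_re_r^2\Big)^2\Big\}.$$

The conditional Kullback–Leibler divergence of one pair is at most $\log\mathbb E^\circ\Lambda^2$. Summing over the pairs and averaging over the star variables gives

$$\operatorname{KL}(\mathbb P_b\,\|\,\mathbb P_b^\circ)\le CN\,\mathbb E\Big(\sum_re_r^2\Big)^2\le\frac{Cn^2\rho^4}N\le Cc_1^2 .$$

Pinsker's inequality and the triangle inequality give $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le Cc_1$. This proves (iii).

*Step 4: Regularity.* By (S.4), $\Theta$ has zero diagonal, $\|\Theta\|_2\le C\rho$ and $\|h\|_\infty\le\delta$.

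Let $\phi\in L^9(\nu)$ be the identity or the score, and put $\mu(t)=\int\phi\,d\nu^t$. The density of $\nu^t$ has $L^9(\nu)$ norm at most $Ce^{Ct^2}$. Hölder's inequality then gives

$$\int|\phi|^8d\nu^t\le Ce^{Ct^2},\qquad|\mu'(t)|=|\operatorname{Cov}_{\nu^t}(\phi,z)|\le Ce^{Ct^2}.$$

Given $x$, the paired nodes are independent, with laws $\nu^{t_Z\pm e}$ for $e=\rho S_b/\sqrt N$. Thus

$$|\mu(t_Z\pm e)-\mu(t_Z)|\le CN^{-1/2}\|x\|_2\,e^{C\rho^2\|x\|_2^2}. \tag{S.7}$$

Consider a linear combination of the $\phi(z_i)$ and $\phi(z_i')$ with unit coefficient vector. By (S.7) and Cauchy–Schwarz, its conditional mean is within $C\|x\|_2e^{C\rho^2\|x\|_2^2}$ of a constant. By the Marcinkiewicz–Zygmund inequality, its conditional $L^8$ deviation from that mean is at most $Ce^{C\rho^2\|x\|_2^2}$. For small $c_1$, (S.6) shows that both bounds have bounded $L^8$ norm.

The $k+2$ star variables are handled by (S.6) and Hölder's inequality, and the remaining nodes are independent. This proves the moment bounds in Assumption 1. Taking $\phi$ to be the identity in (S.7) gives $|\mathbb E(z_i-z_i')|\le C/\sqrt N$, and hence $\|\Theta\,\mathbb EZ\|_\infty\le C$.

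Finally, split a unit vector as $w=(w_1,w_2)$, with $w_1$ on the star. For small $c_1$, we have $|e|\le1$ with probability at least $1/2$. Therefore

$$\operatorname{Var}(w^TZ)\ge\mathbb E\operatorname{Var}(w^TZ\mid x)\ge c\|w_2\|_2^2 .$$

The density of $x$ relative to $\pi$ is at least $ce^{-\|x\|_2^2}$, so $\operatorname{Cov}(x)\succeq cI$. Hence also $\operatorname{Var}(w^TZ)^{1/2}\ge c\|w_1\|_2-C\|w_2\|_2$. The two bounds together give $\operatorname{Var}(w^TZ)\ge c$, which completes (i). ∎

*Proof of Corollary 4.5.* Take $\delta=1/4$ in Theorem 4.4. The star belongs to $\mathcal U(s)$, and no test between $\mathcal F_0$ and $\mathcal F_1$ has both errors at most $1/4$.

For (i), choose the star to contain the edge $\{j,l\}$. An estimator with error below $|\theta_n|/2$, with probability $3/4$, would give such a test. This proves the lower bound. The upper bound is Theorem 4.1(ii) with $t=3$ when $r_n\le1$. Otherwise the zero estimator suffices, by (S.1).

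For (ii), testing is impossible if $\theta\le c\min(1,r_n)$. By Corollary 4.3, it is possible if $s\ell^4\le c_0n$ and $C_0L\ell^2r_n<\theta$. Solving these inequalities for $n$ gives the two bounds. ∎

### S.6 Proof of Proposition 4.6

We use the following form of Bakry–Émery concentration (see Ledoux, 2001, Chapter 5). Suppose that $Z$ has density $e^{-U}$ on a convex set, with $\nabla^2U\succeq I/M$. Then $\mathbb Ee^{t\{F(Z)-\mathbb EF(Z)\}}\le e^{Mt^2/2}$ for every real $t$ and every 1-Lipschitz $F$.

*The kernel.* Let $P_i$ be the Legendre polynomials. For $t\ge0$, put

$$\kappa_p(t)=(1-t)_+\sum_{i=0}^p(2i+1)P_i(1-2t).$$

By orthogonality, $\int_0^1\kappa_pg=g(0)$ for polynomials $g$ of degree below $p$. Also $|\kappa_p|\le(p+1)^2$, and Markov's inequality for polynomials shows that $\kappa_p$ is $Cp^4$-Lipschitz. For an entire function $g$, Cauchy's estimates for the Taylor coefficients give

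$$\Big|\int_0^1\kappa_pg-g(0)\Big|\le(p+1)^22^{1-p}\max_{|z|=2}|g(z)|. \tag{S.8}$$

Set $\varphi_j(t)=t-\kappa_p(t)$ for $j\in Q$, and $\varphi_j(t)=t$ otherwise. For unit $w$, the function $w^T\varphi$ is $Cp^4$-Lipschitz on the support. Concentration gives Assumption 1(b) with $L=Cp^4$.

*The error in (c).* Put $\xi=\varphi(Z)+\Theta Z-h$, so that the matrix in (c) is $\operatorname{Cov}(\xi,Z)-I$. Its rows outside $Q$ vanish by integration by parts.

For $j\in Q$, let $\eta=h_j-\sum_{l\ne j}\Theta_{jl}Z_l$. The conditional density of $Z_j$ on $[0,\infty)$ is

$$f(t)=f(0)\exp\{\eta t-(1+\Theta_{jj})t^2/2\}.$$

For $F(t)=1$ and $F(t)=t$, integration by parts gives

$$\mathbb E\{\xi_jF(Z_j)-F'(Z_j)\mid Z_{-j}\}=F(0)f(0)-\int_0^1\kappa_pFf .$$

Since $\int_0^1f\le1$, we have $f(0)\le Ce^{|\eta|}$. By (S.8), the right side is at most $Cp^22^{-p}e^{3|\eta|}$ in absolute value.

The function $\eta$ is $M$-Lipschitz and has bounded mean, so $\mathbb Ee^{6|\eta|}\le C$. Also $\mathbb EZ_j\le C(1+\mathbb E|\eta|)\le C$. By Cauchy–Schwarz, every entry of $\operatorname{Cov}(\xi,Z)-I$ is at most $Cp^22^{-p}$ in absolute value. Its operator norm is thus at most $Cdp^22^{-p}$, which is below $1/n$ for $p=\lceil C\ell\rceil$ with $C$ large. ∎

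## References

Cai, T., Li, H., Ma, J. and Xia, Y. (2019). Differential Markov random field analysis with an application to detecting differential microbial community networks. *Biometrika* **106** 401–416.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48** 1148–1185.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *The Annals of Statistics* **38** 808–835.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* **101** 269–284.

Fazayeli, F. and Banerjee, A. (2016). Generalized direct change estimation in Ising model structure. arXiv:1606.05302.

Gangrade, A., Nazer, B. and Saligrama, V. (2020). Limits on testing structural changes in Ising models. arXiv:2011.03678.

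Hellstern, M., Kim, B. and Shojaie, A. (2026). Assumption-lean inference for spectral differential network analysis of high-dimensional time series. arXiv:2609.13609.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* **6** 695–709.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics* **4** 1476–1526.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* **15** 2869–2909.

Kim, B., Liu, S. and Kolar, M. (2021). Two-sample inference for high-dimensional Markov networks. *Journal of the Royal Statistical Society, Series B* **83** 939–962.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* **132** 1–63.

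Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lin, L., Drton, M. and Shojaie, A. (2016). Estimation of high-dimensional graphical models using regularized score matching. *Electronic Journal of Statistics* **10** 806–854.

Liu, S., Quinn, J. A., Gutmann, M. U., Suzuki, T. and Sugiyama, M. (2014). Direct learning of sparse changes in Markov networks by density ratio estimation. *Neural Computation* **26** 1169–1197.

Liu, S., Suzuki, T., Relator, R., Sese, J., Sugiyama, M. and Fukumizu, K. (2017). Support consistency of direct sparse-change learning in Markov networks. *The Annals of Statistics* **45** 959–990.

Lu, J., Neykov, M. and Liu, H. (2017). Adaptive inferential method for monotone graph invariants. arXiv:1707.09114.

Shojaie, A. (2020). Differential network analysis: a statistical perspective. *WIREs Computational Statistics* e1508.

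Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24** 3683–3710.

Yang, E., Ravikumar, P., Allen, G. I. and Liu, Z. (2015). Graphical models via univariate exponential family distributions. *Journal of Machine Learning Research* **16** 3813–3847.

Yu, M., Gupta, V. and Kolar, M. (2020). Simultaneous inference for pairwise graphical models with generalized score matching. *Journal of Machine Learning Research* **21** 1–51.

Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* **101** 253–268.

Zhou, X., Tan, K. M. and Lu, J. Inferring hub nodes on differential Gaussian graphical models. *Statistica Sinica*, doi:10.5705/ss.202023.0298.
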